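# Optimal Continual Learning has Almost Perfect Memory or is NEXP-hard, Even for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Continual Learning (CL) algorithm is optimal if it never forgets a task. The known NP-hardness of optimal CL comes from the hardness of training on all tasks jointly, and it disappears for linear models. We show that a far stronger form of hardness appears once the algorithm has to discard a constant fraction of the past. We construct linear regression problems with $n$-bit tasks on which joint training is a linear program and $O(\log^3 n)$ bits of memory per task suffice for optimal CL. Yet every deterministic polynomial-time optimal algorithm stores more than $(1-\varepsilon)n$ bits per task. This holds without any complexity assumption. Behind it is a completeness theorem: determining the memory that optimal CL needs is NEXP-complete, and remains NEXP-hard when the only possibilities are at most $n^\varepsilon$ and more than $(1-\varepsilon)n$ bits per task. For nonlinear criteria, we prove a similar NEXP-hardness result for randomized algorithms.

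## 1. Introduction

A Continual Learning (CL) algorithm meets its tasks one at a time and must remain competent on all of them. Its characteristic failure is *catastrophic forgetting* (McCloskey & Cohen, 1989). The usual remedies differ in what they keep. Replay keeps past data (Rolnick et al., 2019), while regularization keeps a compact summary of it (Kirkpatrick et al., 2017).

Knoblauch, Husain and Diethe (2020) called an algorithm *optimal* if its parameter always satisfies a given criterion on every task seen so far. Their main theorems assert that optimal CL is NP-hard and needs perfect memory, with the linear model as leading example. Knoblauch and Diethe (2026) later found that the first theorem is vacuous as stated and that the second is false. After repairing the definition, they proved both conclusions for tasks that are Boolean clauses. They also observed that the linear example is solvable in polynomial time, by storing the data and solving a linear program. More generally, when memory is free, CL is no harder than joint training.

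Other work bounds memory by information-theoretic means (Dagan et al., 2019; Chen et al., 2022; Xu, 2026). These results identify problems on which no small summary of the past exists. They do not address problems on which a small summary exists but is hard to compute. Zou et al. (2026) show that finding an optimal memory partition is NP-hard in a model of agent memory. The work closest in spirit to ours is that of Harsha et al. (2007), who give Boolean functions that can be computed with little communication or little time, but not both. Their separations use hardness assumptions or, for deterministic protocols, a random oracle.

This leaves the following question.

> *If joint training is easy and a small memory is enough, how hard is optimal CL without perfect memory?*

We find that it is provably intractable. Replay takes $n$ bits per task in the problems below, and $\varepsilon>0$ is an arbitrary constant.

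1. For linear models, it is NEXP-hard to tell whether $n^\varepsilon$ bits per task suffice or more than $(1-\varepsilon)n$ are needed. The exact problem is NEXP-complete (Theorem 1). The hardness carries over to the learning algorithms themselves (Corollary 1).
2. On explicit linear problems, $O(\tau\log n)$ bits per task suffice, but optimal algorithms running in time $2^\tau$ need more than $(1-\varepsilon)n$. This is unconditional and holds for $\log^2 n\le\tau\le n/\log^4 n$ (Theorem 2; Corollary 2).
3. For nonlinear criteria with easy joint training, it is NEXP-hard to tell whether one bit per task suffices or even randomized algorithms need $n^{1-\varepsilon}$ (Theorem 3).

Relative to the NP-hardness theorem and its repair, the class rises from NP to NEXP, intractability no longer rests on $\mathrm P\ne\mathrm{NP}$, and the hardness is no longer inherited from joint training. In these three results the admissible tasks depend on their position in the sequence. Proposition 1 gives a conditional result without that dependence.

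Several ingredients are borrowed. The link between memory and colouring goes back to Witsenhausen (1976). We use a low-degree extension composed with an inner product, which Trevisan and Vadhan (2000) decoded nondeterministically, following Sudan et al. (2001). Khot and Saket (2014) used monomials of logarithmic degree to control superposed assignments in hypergraph colouring. Zuckerman (2007) widened colouring gaps with condensers and expander walks. Theorem 2 uses a formula asserting that algorithms fail, a device related to that of Gutfreund et al. (2007). Theorem 3 uses Fourier decoding in the style of Håstad (2001).

Sections 2 and 3 fix the model, and Section 4 turns memory into a colouring problem. Section 5 states the main results with proof sketches. Section 6 discusses their meaning and limits. The Appendix contains complete proofs.

## 2. Preliminaries

Logarithms are to base two. We fix a rational $\varepsilon\in(0,1)$, on which all constants may depend. A criterion $\mathcal C$ assigns $0$ or $1$ to a parameter $\theta\in\Theta$ and a task $P$. We write $\mathrm{Sat}(P)=\{\theta:\mathcal C(\theta,P)=1\}$.

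**Definition 1 (CL problem).** A CL problem $\Pi$ with horizon $T$ and task size $n$ consists of $\Theta$, $\mathcal C$ and finite sets $\mathcal Q_1,\dots,\mathcal Q_{T+1}$ of admissible tasks. For $t\le T$, the tasks in $\mathcal Q_t$ are named by the strings in $\{0,1\}^n$. A *history* is a sequence $(P_1,\dots,P_t)$ with $P_i\in\mathcal Q_i$. We require that $\mathrm{Sat}_{1:t}=\bigcap_{i\le t}\mathrm{Sat}(P_i)$ is nonempty for every history.

**Remark 1.** The dependence of $\mathcal Q_t$ on $t$ lets a task carry its label. Since every history is feasible, optimal algorithms always exist. The vacuity found by Knoblauch and Diethe (2026) therefore does not arise.

**Definition 2 (Linear problem).** A problem is linear if $\Theta=\mathbb R^d$, each task is a finite list of rational samples $(x,y)$, and $\mathcal C(\theta,P)=1$ exactly when $|y-\theta^\top x|\le1$ for all samples in $P$.

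This is the model and criterion of Example 1 in Knoblauch et al. (2020). Joint training, which means finding a point of $\mathrm{Sat}_{1:t}$ from the whole history, is then a linear program.

As an input, a problem is described by a circuit that decides whether $P\in\mathcal Q_t$. For nonlinear problems we also supply a circuit for $\mathcal C$.

A *succinct formula of width $m$* is a 3-CNF whose variables and clauses are indexed by $\{0,1\}^m$. It is given by a circuit that maps the index of a clause to its three literals. We use the succinct form of the Cook–Levin theorem (see Papadimitriou & Yannakakis, 1986).

**Fact 1.** There are a constant $c_0$ and a polynomial-time algorithm with the following property. Given a nondeterministic Turing machine $N$, an input $z$ and $1^h$, where $|N|+|z|\le2^h$, it outputs a succinct formula of width $c_0h$. The formula is satisfiable if and only if $N$ accepts $z$ within $2^h$ steps. In particular, satisfiability of succinct formulas is NEXP-hard.

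## 3. Continual Learning & Memory

**Definition 3 (Optimal CL).** A CL algorithm starts from the empty string $\sigma_0$ and computes
$$(\sigma_t,\theta_t)=\mathcal A(t,\sigma_{t-1},P_t),\qquad \sigma_t\in\{0,1\}^*.$$
It has free access to the description of the problem. It is *optimal* if $\theta_t\in\mathrm{Sat}_{1:t}$ for every history. Its *memory* is the greatest length of $\sigma_1,\dots,\sigma_T$ over all histories. We write $\mathrm{Mem}(\Pi)$ for the least memory of an optimal algorithm, with no limit on running time.

Algorithms are deterministic unless stated otherwise.

**Remark 2.** The algorithms of Knoblauch et al. (2020) carry a pair $(\theta_t,\mathrm I_t)$, and $\sigma_t$ is an encoding of that pair. In the upper bounds of Theorems 1–3, $\theta_t$ is constant for $t\le T$, so no information is hidden in it. We do not require tasks with equal solution sets to be treated alike. This only strengthens the lower bounds, and in our linear problems distinct tasks have distinct solution sets anyway.

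In every problem of Theorems 1–3, tasks and their names can be converted into each other in polynomial time. Replay followed by joint training is thus an efficient optimal algorithm with memory $nT$. We measure other algorithms against it.

**Definition 4 (Almost perfect memory).** An algorithm has *$\varepsilon$-perfect memory* on $\Pi$ if its memory exceeds $(1-\varepsilon)nT$.

## 4. A Convenient Reformulation

We first show that linear problems can express hypergraph colouring.

**Definition 5 (Certified hypergraph).** A certified hypergraph $H$ has vertex set $\{0,1\}^n$ and is given by a circuit $V$. Its edges are the tuples $E=(a^1,\dots,a^k)$ of vertices, not all equal, for which $V(E,z)=1$ for some certificate $z\in\{0,1\}^k$. A colouring is *proper* if no edge is monochromatic. A set of vertices is *independent* if it contains no edge.

**Lemma 1.** From $H$ and $1\le T<2^n$ one can construct in polynomial time a linear problem $\Pi$ with horizon $T$, task size $n$ and dimension $O(kn)$ such that:

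1. If $H$ has a proper colouring with $2^K$ colours, then $\mathrm{Mem}(\Pi)\le KT$.
2. If all independent sets have at most $\alpha$ vertices, then $\mathrm{Mem}(\Pi)>T(n-\log\alpha)-1$.

*Proof.* Write $\theta=(s,e^1,\dots,e^k,p,c)$ with $s,e^j\in\mathbb R^n$ and $p,c\in\mathbb R^k$. Identify $t\le T$ with its $n$-bit expansion. For $a\in\{0,1\}^n$ put
$$\Delta(u,a)=\sum_{i:a_i=0}u_i+\sum_{i:a_i=1}(1-u_i).$$
This is affine in $u$ and equals the Hamming distance when $u$ is Boolean.

Every task requires $\theta\in[0,1]^d$. For $t\le T$, the task named $a$ also requires
$$p_j+\Delta(s,t)+\Delta(e^j,a)\ge1\qquad(j=1,\dots,k).\tag{1}$$
The set $\mathcal Q_{T+1}$ contains one *test* $(t,E,z)$ for each $1\le t\le T$ and each edge $E=(a^1,\dots,a^k)$ with certificate $z$. The test requires
$$s=t,\qquad e^j=a^j\ \ (j=1,\dots,k),\qquad c=z,\qquad \sum_jp_j\le k-1 .$$

These constraints can be written as samples. Split each equation into two inequalities, and give each one-sided inequality a second bound that is redundant on the cube. An inequality $b\le\theta^\top x\le b'$ with $b<b'$ is then the sample $\big(2x/(b'-b),\,(b'+b)/(b'-b)\big)$. Admissibility is checked by reading off the name or the test and evaluating $V$.

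The point $\theta=0$ satisfies the first $T$ tasks, because $\Delta(0,t)\ge1$. Suppose their names are $a_1,\dots,a_T$ and the test is $(t,E,z)$. A point satisfying the test satisfies (1) at every position other than $t$. It satisfies (1) at position $t$ exactly when $p_j=1$ for all $j$ with $a^j=a_t$. So we obtain a solution by choosing one $j$ with $a^j\ne a_t$, setting $p_j=0$, and setting the other entries of $p$ to $1$. Every history is therefore feasible.

For claim 1, store the colours of $a_1,\dots,a_T$ and output $0$ until the test arrives. The edge is not monochromatic, so some $a^j$ has a colour different from that of $a_t$. Use this $j$.

For claim 2, consider all histories of length $T$ that lead an optimal algorithm to one state. Suppose their $t$-th names contain an edge $E$, and present a test $(t,E,z)$. The output is the same for all these histories and has $p_j<1$ for some $j$. It is wrong for a history with $a_t=a^j$. Hence the $t$-th names form an independent set for every $t$, and at most $\alpha^T$ histories share a state. Memory $S$ allows fewer than $2^{S+1}$ states, so $2^{S+1}\alpha^T>2^{nT}$. ∎

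**Example 1.** Let the edges be the pairs of strings that differ in exactly one bit. Parity is a proper colouring, so one bit per task suffices. If instead all pairs are edges, nothing can be discarded. Our hard problems resemble the first case to an unbounded algorithm and the second to an efficient one.

## 5. Main Results

Both results on linear models rest on the next lemma.

**Lemma 2.** Let $n$ be sufficiently large, and let $\Phi$ be a succinct formula of width $1\le m\le n/\log^3n$. In time polynomial in $n$ and $|\Phi|$ one can construct a certified hypergraph on $\{0,1\}^n$ with $k=n^6$ such that:

1. If $\Phi$ is satisfiable, there is a proper colouring with $2^{O(m\log n)}$ colours.
2. If $\Phi$ is unsatisfiable, every independent set has fewer than $2^{\varepsilon n}$ vertices.

*Proof sketch.* The colour of a vertex consists of a few bits of an algebraic encoding of a satisfying assignment. The claim that several vertices have the same colour then imposes linear relations on conjunctions of variables. A large set of vertices imposes so many relations that fewer than $n$ assignments remain possible. If $\Phi$ is unsatisfiable, one violated clause for each of them yields a short contradiction. The edges are the tuples that support such a contradiction. ∎

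Apply Lemma 2 with $\varepsilon/2$ and then Lemma 1. For large $n$ this gives a linear problem $\Pi(\Phi,n,T)$ of dimension $O(n^7)$ with
$$\mathrm{Mem}(\Pi(\Phi,n,T))\ \begin{cases}=O(Tm\log n)&\text{if $\Phi$ is satisfiable,}\\ >(1-\varepsilon)nT&\text{otherwise.}\end{cases}\tag{2}$$

### 5.1 Computational Complexity

**Theorem 1.** Fix any polynomial horizon $T=T(n)\ge1$. It is NEXP-hard, under polynomial-time many-one reductions, to distinguish linear problems with
$$\mathrm{Mem}(\Pi)\le n^\varepsilon T\qquad\text{from those with}\qquad\mathrm{Mem}(\Pi)>(1-\varepsilon)nT .$$
Deciding whether $\mathrm{Mem}(\Pi)\le S$, for a given linear problem $\Pi$ with this horizon and a given $S$, is NEXP-complete.

*Proof sketch.* For hardness, use (2) with $n$ a large polynomial in $|\Phi|$. For membership, guess the table of state updates and check it by linear programming. ∎

The hardness also applies to the learner, which is never asked to compute $\mathrm{Mem}(\Pi)$. The following is the precise sense in which optimal CL without almost perfect memory is NEXP-hard.

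**Corollary 1.** Let $\mathcal A$ have outputs of polynomial length. Suppose that on every linear problem with horizon $T(n)$ and $\mathrm{Mem}(\Pi)\le n^\varepsilon T$, for large $n$, it is optimal and uses at most $(1-\varepsilon)nT$ bits. Then $\mathrm{NEXP}\subseteq\mathrm{coNP}^{\mathcal A}$.

For example, such an $\mathcal A$ cannot run in polynomial time with a SAT oracle unless $\mathrm{NEXP}=\Pi_2^p$. It cannot run in polynomial working space unless $\mathrm{NEXP}=\mathrm{PSPACE}$, and it cannot have polynomial-size circuits unless $\mathrm{NEXP}\subseteq\mathrm{coNP/poly}$.

### 5.2 Memory Requirements

We now remove all assumptions and exhibit one family that defeats every efficient algorithm. Programs run on a fixed universal Turing machine and output rational vectors in binary.

**Theorem 2.** Let $n$ be sufficiently large, and let $\tau$ and $T$ be integers with $\log^2n\le\tau\le n/\log^4n$ and $1\le T\le2^\tau$. In time polynomial in $n$ one can construct a linear problem with horizon $T$, task size $n$ and dimension $O(n^7)$ such that:

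1. Some optimal algorithm has memory $O(T\tau\log n)$.
2. Every optimal program of length at most $\tau$ that takes at most $2^\tau$ steps per task has $\varepsilon$-perfect memory.

*Proof sketch.* The failure of a fast program is witnessed by a single history. So a formula $\Phi$ of width $O(\tau)$ can assert that every short, fast program forgets or has $\varepsilon$-perfect memory on $\Pi(\Phi,n,T)$. If $\Phi$ were unsatisfiable, (2) would make this assertion true. Hence $\Phi$ is satisfiable. Its assertion is then claim 2, and (2) gives claim 1. ∎

**Corollary 2.** For every polynomial horizon there is a polynomial-time constructible family of linear problems on which $O(\log^3n)$ bits per task suffice for optimal CL, while every polynomial-time optimal algorithm has $\varepsilon$-perfect memory for all large $n$.

At the other end of the range of $\tau$, a vanishing fraction of the data suffices, but time $2^{\lfloor n/\log^4n\rfloor}$ per task is not enough to discard an $\varepsilon$ fraction.

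### 5.3 Randomness & Task Order

A randomized algorithm that may occasionally err can solve the problems of Lemma 1 by storing a short fingerprint of each task. A nonlinear criterion rules this out.

**Theorem 3.** Fix any polynomial horizon $T(n)\ge1$. There is a class of CL problems with polynomial-time joint training on which it is NEXP-hard to distinguish the following cases:

1. $\mathrm{Mem}(\Pi)\le T$.
2. Every randomized algorithm whose final output lies in $\mathrm{Sat}_{1:T+1}$ with probability at least $2/3$, for each fixed history, has memory greater than $n^{1-\varepsilon}T$.

Unless $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, no randomized polynomial-time algorithm achieves success probability $3/4$ with memory $n^{1-\varepsilon}T$ on all problems of the first kind.

*Proof sketch.* A task specifies a parity of some variables. The test asks for satisfying assignments to some clauses, together with the resulting parity. If a global satisfying assignment exists, it is enough to store its parity. Conversely, a small memory yields a strategy that contradicts parallel repetition. ∎

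Finally, consider the setting of Knoblauch and Diethe (2026). All tasks come from one set $\mathcal Q$ in any order, and a *weakly optimal* algorithm must succeed whenever $\mathrm{Sat}_{1:t}\neq\emptyset$. A counting argument in the style of Blumer et al. (1987) gives a conditional separation there.

**Proposition 1.** There are polynomial-time recognizable sets $\mathcal Q$ of $O(n)$-bit tasks, with polynomial-time criterion and joint training, on which weakly optimal CL needs only $O(n)$ bits in total, for any number of tasks. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no polynomial $T(n)$ for which a polynomial-time weakly optimal algorithm has memory $O(T\log n)$.

## 6. Implications for CL Algorithms

### 6.1 Hardness beyond Joint Training

The reduction from CL to joint training stores the entire history. Theorem 2 shows that in general no deterministic polynomial-time reduction can store even a constant fraction less. This remains true when the solution sets are polytopes and almost all of the history is irrelevant. Deciding what to keep is thus a computational problem of its own, and it can be much harder than fitting the model.

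### 6.2 Replay versus Compression

Information-theoretic bounds justify replay when no small summary exists. Our results give a second reason for it. On the problems of Corollary 2, replay is within a factor $1/(1-\varepsilon)$ of the best deterministic polynomial-time algorithm, although it uses $\Omega(n/\log^3n)$ times more memory than necessary.

These are worst-case statements about constructed task families, and they make no prediction about particular benchmarks. The unconditional bound concerns deterministic algorithms and position-dependent tasks. We do not know whether NEXP-hardness of a comparable gap holds for randomized algorithms on linear problems, or for tasks in arbitrary order.

## 7. Conclusion

Optimal CL with linear models is easy when the whole past is kept. We have shown that keeping a constant fraction less is NEXP-hard, and unconditionally impossible in deterministic polynomial time, even on problems that need very little memory. Hardness and almost perfect memory therefore appear as alternatives: on these problems an optimal algorithm can avoid either one, but not both.

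## Appendix A. Proofs: Optimal CL with Small Memory is NEXP-hard

### A.1 Parameters

We use the somewhere condensers of Barak et al. (2010) and Zuckerman (2007).

**Fact 2.** For every constant $\varepsilon>0$ there are a constant $D$ and polynomial-time maps $\varphi_1,\dots,\varphi_D:\{0,1\}^n\to\{0,1\}^{n'}$, with $n'=\Theta(n)$, such that the following holds. If $X$ has min-entropy at least $\varepsilon n$, then $(\varphi_1(X),\dots,\varphi_D(X))$ is within statistical distance $o(1)$ of a mixture of distributions, each of which has some coordinate of min-entropy at least $0.95n'$.

Let $\Phi$ be as in Lemma 2. Put
$$g=\lceil\log n\rceil,\quad r=(m+1)g,\quad \ell=\Big\lfloor\frac{n'}{3(r+1)}\Big\rfloor,\quad \delta=2^{-\ell/3},\quad L=\lfloor\ell/3\rfloor+2 .$$
Then $r=O(n/\log^2n)$, $\ell=\Omega(\log^2n)$ and $r\ell=O(n)$. For large $n$,
$$2\le L\le\ell\le n,\qquad 2^{\ell/3}\ge16\,rL .\tag{3}$$

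Let $\mathbb F$ be the field with $2^\ell$ elements, which can be constructed in deterministic polynomial time (Shoup, 1990). Let $\langle\cdot,\cdot\rangle$ be the standard $\mathbb F_2$-bilinear form in a power basis, so that $\langle1,1\rangle=1$. A *point* is a pair $(u,y)\in\mathbb F^r\times\mathbb F$. A set of points is *dense* if it contains at least a $\delta$ fraction of all points.

A literal of $\Phi$ is a string of $m+1$ bits. A *term* is a $g$-tuple of literals, with repetitions allowed, read as their conjunction. Terms are thus the elements $v\in\{0,1\}^r\subseteq\mathbb F^r$. Write $v(w)\in\{0,1\}$ for the value of $v$ under an assignment $w$.

For a total assignment $w$, let $F_w$ be the multilinear polynomial on $\mathbb F^r$ with $F_w(v)=v(w)$ for all terms $v$. Colour the points by
$$\chi_w(u,y)=\langle y,F_w(u)\rangle .$$

### A.2 Relations

A *relation* is a nonempty set $J$ of at most $L$ terms. An assignment $w$ *obeys* $J$ if $\sum_{v\in J}v(w)=0$ in $\mathbb F_2$. Let $\mathcal R$ be the space of univariate polynomials over $\mathbb F$ of degree at most $rL$. Its dimension over $\mathbb F_2$ is $\ell(rL+1)$.

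**Definition 6.** A *derivation* of $J$ from a set $W$ of points consists of:

- a polynomial curve $\gamma:\mathbb F\to\mathbb F^r$ of degree at most $L$;
- elements $\xi_v\in\mathbb F$ with $\gamma(\xi_v)=v$, for $v\in J$;
- at most $\ell(rL+1)$ triples $(\xi,y,y')$ with $(\gamma(\xi),y)\in W$ and $(\gamma(\xi),y')\in W$.

These must satisfy
$$\sum_{v\in J}\langle1,f(\xi_v)\rangle=\sum_{(\xi,y,y')}\langle y+y',f(\xi)\rangle\qquad\text{for all }f\in\mathcal R.\tag{4}$$

A derivation mentions $O(n^2)$ points and has $O(n^3)$ bits. Both sides of (4) are $\mathbb F_2$-linear in $f$, so (4) can be checked on a basis in polynomial time.

**Proposition 2.** If $W$ is monochromatic under $\chi_w$, then $w$ obeys every relation derivable from $W$.

*Proof.* Apply (4) to $f=F_w\circ\gamma$, which lies in $\mathcal R$. Each summand on the right is $\chi_w(\gamma(\xi),y)+\chi_w(\gamma(\xi),y')=0$. The left side is $\sum_{v\in J}v(w)$. ∎

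**Proposition 3.** If $W$ is dense, then any set of $L$ distinct terms contains a relation derivable from $W$.

*Proof.* Let $W_u=\{y:(u,y)\in W\}$, and call $u$ *heavy* if $|W_u|\ge\delta2^{\ell}/2$. At least a $\delta/2$ fraction of all $u$ are heavy. For heavy $u$, put
$$Z_u=\{z\in\mathbb F:\langle y+y',z\rangle=0\text{ for all }y,y'\in W_u\}.$$
The sums $y+y'$ span a space with at least $|W_u|\ge2^{2\ell/3-1}$ elements. Hence $\dim_{\mathbb F_2}Z_u\le\lfloor\ell/3\rfloor+1=L-1$.

Let the terms be $v_1,\dots,v_L$. Fix distinct $\xi_1,\dots,\xi_L\in\mathbb F$ and a curve $\gamma_0$ of degree less than $L$ with $\gamma_0(\xi_i)=v_i$. For uniformly random $b\in\mathbb F^r$, put
$$\gamma(\xi)=\gamma_0(\xi)+b\prod_{i=1}^L(\xi-\xi_i).$$
If $\xi$ is none of the $\xi_i$, then $\gamma(\xi)$ is uniform. So we can fix $b$ such that $G=\{\xi:\gamma(\xi)\text{ is heavy}\}$ satisfies
$$|G|\ge\tfrac\delta2(2^\ell-L)\ge2^{2\ell/3-2}.\tag{5}$$

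Let $\mathcal R_0=\{f\in\mathcal R:f(\xi)\in Z_{\gamma(\xi)}\text{ for all }\xi\in G\}$. We claim that $\dim_{\mathbb F_2}\mathcal R_0<L$.

Otherwise, take a subspace of $\mathcal R_0$ of dimension $L$. For each $\xi\in G$, evaluation at $\xi$ maps it into a space of dimension at most $L-1$. Some nonzero member therefore vanishes at $\xi$. Each nonzero member has at most $rL$ roots, so
$$|G|<2^LrL\le2^{\ell/3+2}rL.$$
By (3), this contradicts (5), and the claim follows.

The $L$ functionals $f\mapsto\langle1,f(\xi_i)\rangle$ are therefore linearly dependent on $\mathcal R_0$, so a nonempty sum of them vanishes there. The space $\mathcal R_0$ is the common kernel of the functionals $f\mapsto\langle y+y',f(\xi)\rangle$ with $\xi\in G$ and $y,y'\in W_{\gamma(\xi)}$. A functional on $\mathcal R$ that vanishes on $\mathcal R_0$ lies in their span, and so is a sum of at most $\dim_{\mathbb F_2}\mathcal R$ of them. This gives (4). ∎

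### A.3 Refutations

**Definition 7.** A *refutation from $W$* maintains a set $U$ of variables and a list of at most $2L$ distinct assignments to $U$. It starts with $U=\emptyset$ and the list containing the empty assignment. Each step is one of the following:

- Add a variable to $U$ and replace each assignment by its two extensions.
- Name a clause of $\Phi$ whose variables lie in $U$, and delete an assignment that violates it.
- Give a derivation from $W$ of a relation whose variables lie in $U$, and delete an assignment that does not obey it.

The list must be empty at the end.

If $W$ is listed explicitly, a refutation can be checked in time polynomial in its length, $|W|$, $n$ and $|\Phi|$.

**Proposition 4.**

1. If $w$ satisfies $\Phi$ and $W$ is monochromatic under $\chi_w$, there is no refutation from $W$.
2. If $\Phi$ is unsatisfiable and $W$ is dense, there is a refutation from $W$ that has $O(n^5\log n)$ bits and mentions $O(n^4\log n)$ points.

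*Proof.* For claim 1, Proposition 2 shows that the restriction of $w$ to $U$ is never deleted.

For claim 2, we first show that *among any $L$ distinct assignments to $U$, one can be deleted.*

In a set of two or more assignments, choose a variable on which they disagree. One of its literals is satisfied by at least one and at most half of them. Restrict to those and repeat. This isolates one assignment using at most $\log L\le g$ literals. In a set with a single assignment, use any literal that it satisfies. In either case, pad the literals to a term by repetition.

Now remove the isolated assignment and continue with the rest. We obtain an ordering $\rho_1,\dots,\rho_L$ and terms $v_1,\dots,v_L$ over $U$ with
$$v_i(\rho_i)=1,\qquad v_i(\rho_j)=0\quad(i<j).$$
These terms are distinct, so Proposition 3 gives a derivable relation $J$ among them. If $j$ is the largest index in $J$, then $\sum_{v\in J}v(\rho_j)=1$. Hence $\rho_j$ can be deleted.

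Next, let $I$ be a maximal set of terms that contains no relation derivable from $W$. By Proposition 3, $|I|<L$. Let $U_0$ be the set of variables occurring in $I$, so that $|U_0|\le Lg$.

For a variable $x\notin U_0$, the term $v_x=(x,\dots,x)$ is not in $I$. By maximality, $I\cup\{v_x\}$ contains a derivable relation $J_x$, and $J_x$ must contain $v_x$. It expresses $x$ as a function of the variables in $U_0$. Thus each assignment $\rho$ to $U_0$ has exactly one total extension $w^\rho$ that obeys all the $J_x$.

The refutation has three phases.

1. Add the variables of $U_0$ one at a time. After each addition, delete assignments until fewer than $L$ remain.
2. For each surviving $\rho$, choose a clause $C_\rho$ violated by $w^\rho$. Such a clause exists because $\Phi$ is unsatisfiable. Add those variables of the chosen clauses that are not yet in $U$, one at a time. After adding $x$, use $J_x$ to delete the wrong extension of each assignment.
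3. The list now consists of the restrictions of the assignments $w^\rho$. Delete each of them using $C_\rho$.

The list never has more than $2L$ members. At most $L(g+3)$ variables are added, and each addition lengthens the list by less than $L$. There are therefore $O(L^2g)=O(n^2\log n)$ steps. Each mentions $O(n^2)$ points and has $O(n^3)$ bits. ∎

### A.4 From small sets to dense sets

**Proposition 5.** There are $K=D(r+2)$ polynomial-time maps $\pi_1,\dots,\pi_K:\{0,1\}^n\to\mathbb F^{r+1}$ such that, for every $A\subseteq\{0,1\}^n$ with $|A|\ge2^{\varepsilon n}$, some $\pi_j(A)$ is dense.

*Proof.* Read the first $3(r+1)\ell$ bits of an $n'$-bit string as a point $x_0\in\mathbb F^{r+1}$ and pairs $(\alpha_i,\beta_i)\in\mathbb F^2$ for $i=1,\dots,r+1$. These define a walk
$$x_i=x_{i-1}+\beta_i(1,\alpha_i,\dots,\alpha_i^r).$$
Its steps form a small-bias set in the manner of Alon et al. (1992). The maps $\pi_j$ send $a$ to the $r+2$ points of each of the $D$ walks encoded by $\varphi_1(a),\dots,\varphi_D(a)$.

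For a uniformly random string, the walk is a Markov chain with uniform start. The characters $x\mapsto(-1)^{\mathrm{Tr}(\eta\cdot x)}$ form an orthogonal eigenbasis of its transition matrix $M$. For $\eta\ne0$, the eigenvalue is
$$\Pr_\alpha\Big[\sum_{i=0}^r\eta_i\alpha^i=0\Big]\le r2^{-\ell}\le\delta .$$
So $M$ is the averaging matrix plus a matrix of norm at most $\delta$.

If $B$ and $B'$ are the coordinate projections onto two sets that are not dense, it follows that $\|B'MB\|\le2\delta$. Hence, for any sets $S_0,\dots,S_{r+1}$ that are not dense and for large $n$,
$$\Pr[x_i\in S_i\text{ for all }i]\le(2\delta)^{r+1}\le2^{-n'/9+2(r+1)}\le2^{-n'/10}.$$

Suppose that no $\pi_j(A)$ is dense. The last bound gives $|\varphi_i(A)|\le2^{0.9n'}$ for every $i$. Consider the event that, for every $i$, the $i$-th coordinate lies in $\varphi_i(A)$. For $X$ uniform on $A$, this event has probability one under $(\varphi_1(X),\dots,\varphi_D(X))$. Under the mixture in Fact 2, it has probability at most $2^{-0.05n'}$. This is a contradiction for large $n$. ∎

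### A.5 Proof of Lemma 2

Let $k=n^6$. A tuple $(a^1,\dots,a^k)$, not all equal, is an edge if for some $j$ there is a refutation from $\{\pi_j(a^1),\dots,\pi_j(a^k)\}$ that can be encoded, together with $j$, in $k$ bits. This encoding is the certificate, and it can be checked in polynomial time.

Suppose that $w$ satisfies $\Phi$. Give $a$ the colour
$$\big(\chi_w(\pi_1(a)),\dots,\chi_w(\pi_K(a))\big).$$
It has $K=O(m\log n)$ bits. The image of a monochromatic edge under any $\pi_j$ would be monochromatic under $\chi_w$, contradicting Proposition 4(1). So the colouring is proper.

Suppose that $\Phi$ is unsatisfiable and $|A|\ge2^{\varepsilon n}$. By Proposition 5, some $\pi_j(A)$ is dense. Proposition 4(2) gives a refutation from it, which fits in the certificate for large $n$. Choose a preimage in $A$ of each point that the refutation mentions. Add two distinct elements of $A$, and pad to length $k$ by repetition. The result is an edge inside $A$. ∎

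### A.6 Proof of Theorem 1

Given $\Phi$ of width $m$, let $n=(|\Phi|+m+n_0)^{\lceil2/\varepsilon\rceil}$ for a large constant $n_0$. Then $m\le n^{\varepsilon/2}$, so Lemma 2 applies and the bound $O(m\log n)$ is at most $n^\varepsilon$. Hardness follows from (2) and Fact 1.

For membership, let $b$ be the number of input bits of the admissibility circuit. Storing all tasks takes at most $Tb$ bits, so we may assume $S\le Tb$. There are then only exponentially many states, tasks and histories. Guess the table of state updates.

For every $t$, every reachable state $\sigma_{t-1}$ and every $P\in\mathcal Q_t$, form a linear program. Its constraints are those of $P$ and those of all histories of length $t-1$ that reach $\sigma_{t-1}$. The table can be completed to an optimal algorithm exactly when all these programs are feasible. This can be checked in exponential time. ∎

### A.7 Proof of Corollary 1

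Map $\Phi$ to $\Pi$ as above. Call a history *bad* if on it $\mathcal A$ forgets or exceeds memory $(1-\varepsilon)nT$. Histories have polynomial length, and badness can be decided in polynomial time with oracle $\mathcal A$.

If $\Phi$ is satisfiable, there is no bad history, by hypothesis. If $\Phi$ is unsatisfiable, there is one, by (2). So succinct satisfiability is in $\mathrm{coNP}^{\mathcal A}$. ∎

## Appendix B. Proofs: Efficient Optimal CL has Almost Perfect Memory

### B.1 Proof of Theorem 2

Say that a program *fails* on a history if one of the following happens:

- It takes more than $2^\tau$ steps on some task.
- One of its states $\sigma_1,\dots,\sigma_T$ is longer than $(1-\varepsilon)nT$.
- Some output is malformed or has $\theta_t\notin\mathrm{Sat}_{1:t}$.

We define a nondeterministic machine $N$ on inputs $z=(N',1^n,\tau,h)$, where $N'$ is a machine description. We need only consider inputs with $n$ large and
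$$|N'|\le n,\qquad |N'|+|z|\le2^h,\qquad \log^2n\le\tau<n,\qquad c_0h\le n/\log^3n .$$

On such an input, $N$ first applies Fact 1 to $(N',z,1^h)$ and obtains a formula $\Phi_z$. It then goes through every $1\le T\le2^\tau$ and every program of length at most $\tau$. For each pair, it guesses a history of $\Pi(\Phi_z,n,T)$, checks admissibility, and checks by simulation that the program fails on it. It accepts if all checks succeed.

There are at most $2^{2\tau+1}$ pairs. Each takes time polynomial in $n$ and $2^\tau$, and $n\le2^\tau$. So there is an integer $c_1$, independent of $z$, such that every branch of $N$ halts within $2^{c_1\tau}$ steps.

Given $n$ and $\tau$ as in the theorem, take $z=(N,1^n,\tau,c_1\tau)$. The conditions on $z$ hold for large $n$, because $\log^2 n\le\tau\le n/\log^4n$. The formula $\Phi=\Phi_z$ has width $c_0c_1\tau$ and is computable in time polynomial in $n$. By Fact 1:

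> (∗) $\Phi$ is satisfiable if and only if, for every $T\le2^\tau$, every program of length at most $\tau$ fails on some history of $\Pi(\Phi,n,T)$.

Suppose that $\Phi$ is unsatisfiable. By (2), no optimal algorithm for $\Pi(\Phi,n,T)$ has memory at most $(1-\varepsilon)nT$, for any $T\le2^\tau$. So every program fails on some history, and (∗) says that $\Phi$ is satisfiable. This is a contradiction.

Hence $\Phi$ is satisfiable. The required problem is $\Pi(\Phi,n,T)$. Claim 1 follows from (2). By (∗), every program of length at most $\tau$ fails on some history. If the program is optimal and respects the time bound, it can fail only by exceeding the memory bound. This is claim 2. ∎

### B.2 Proof of Corollary 2

Take $\tau=\lceil\log^2n\rceil$. For large $n$, any fixed program has length at most $\tau$, and any fixed polynomial in $n$ is at most $2^\tau$. ∎

## Appendix C. Proofs: Randomness & Task Order

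### C.1 Proof of Theorem 3

We use two published results. The first is the theorem of Babai et al. (1991), with each check of their verifier written as a 3-CNF in its own auxiliary variables.

**Fact 3.** For every language in NEXP there is a polynomial-time map from inputs $z$ to succinct formulas $\Phi_z$, and a gap $\kappa=1/\mathrm{poly}(|z|)$, as follows. If $z$ is in the language, $\Phi_z$ is satisfiable. Otherwise every assignment violates at least a $\kappa$ fraction of the clauses.

In the *clause–variable game*, one player receives a random clause and must give a satisfying assignment to its variables. The other receives the variable at a random position of that clause and must give the same value for it. In the second case of Fact 3, the game has value at most $1-\kappa/3$.

**Fact 4** (Raz, 1998; Holenstein, 2009). If a two-player game with answer sets of constant size has value at most $1-\eta$, then its $q$-fold parallel repetition has value at most $2^{-\Omega(\eta^3q)}$.

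**The problem.** Let $\Phi_z$ have width $m$, and put $n=q(m+1)$ for an integer $q$ chosen below. A parameter is $\theta=(s,C,b,c)$. Here $s\in\{0,\dots,T\}$, $C=(C_1,\dots,C_q)$ is a tuple of clause indices, $b_i$ is an assignment to the variables of $C_i$, and $c$ is a bit.

A task at position $t\le T$ is a pair $(u,y)$, where $u$ is a $q$-tuple of variables and $y\in\mathbb F_2^q$. When each $u_i$ occurs in $C_i$, write $b|_u=(b_i(u_i))_{i\le q}$. The task requires:
$$\text{if $s=t$ and each $u_i$ occurs in $C_i$, then }c=\langle y,b|_u\rangle .$$
A final task $(t,C)$, with $1\le t\le T$, fixes $s=t$ and the tuple $C$, and requires each $b_i$ to satisfy $C_i$.

Joint training is easy. Before the final task, output a fixed parameter with $s=0$. Afterwards, satisfy each $C_i$ separately and compute $c$. If $w$ satisfies $\Phi_z$, it suffices to store the bit $\sum_iy_iw(u_i)$ for each task and to take the $b_i$ from $w$. So $\mathrm{Mem}(\Pi)\le T$ in the first case.

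**The lower bound.** Assume the second case of Fact 3, and take an algorithm with memory $S$ and success probability at least $2/3$. Independently for each $t$, draw questions $(C^t,u^t)$ of the repeated game and a uniform $y^t$. Present the tasks $(u^t,y^t)$, followed by $(t,C^t)$ for a uniform $t$. Fix the coins so that the average success probability is still at least $2/3$. Write $\sigma=\sigma_T$.

By independence, $\sum_tI(\sigma;u^t,y^t)\le S+1$. At least a $1/6$ fraction of the positions have success probability at least $0.6$. At most a $1/7$ fraction have mutual information above $\iota=7(S+1)/T$. Fix a position that is good in both respects, and drop its superscript.

The output $(b,c)$ is a function of $(\sigma,C)$. We may assume that it always satisfies the final task, since replacing outputs that do not cannot lower the success probability. Then
$$\mathbb E\,(-1)^{c+\langle y,b|_u\rangle}\ge0.2 .$$

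Let $\nu$ be the product of the law of $\sigma$ and the law of $(C,u,y)$. Given $(u,y)$, the state is independent of $C$. So the true joint law has density $\Lambda=\Pr[\sigma\mid u,y]/\Pr[\sigma]$ with respect to $\nu$.

We have $\mathbb E\log\Lambda\le\iota$. Since $x\log(1/x)\le1$ on $[0,1]$, it follows that $\mathbb E(\log\Lambda)^+\le\iota+1$. With $R=2^{40(\iota+1)}$, Markov's inequality gives $\Pr[\Lambda>R]\le1/40$.

Put $G_{\sigma,u}(y)=\Lambda\cdot\mathbf 1[\Lambda\le R]$, with Fourier coefficients $\widehat G_{\sigma,u}(a)=\mathbb E_y\,G_{\sigma,u}(y)(-1)^{\langle y,a\rangle}$. Under $\nu$, the vector $y$ is uniform and independent of $(\sigma,C,u)$. Therefore
$$\mathbb E_\nu\big[(-1)^c\,\widehat G_{\sigma,u}(b|_u)\big]\ge0.2-\tfrac1{40}\ge0.1,\qquad\text{so}\qquad\mathbb E_\nu\,\widehat G_{\sigma,u}(b|_u)^2\ge0.01 .$$
By Parseval's identity, $\sum_a\widehat G_{\sigma,u}(a)^2\le R^2$.

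Now let the two players share a sample of $\sigma$ that is independent of their questions. The first answers $b(\sigma,C)$. The second answers $a$ with probability $\widehat G_{\sigma,u}(a)^2/R^2$, and arbitrarily with the remaining probability. They win with probability at least $0.01/R^2$.

Fact 4 gives $\iota\ge\Omega(\kappa^3q)-O(1)$, and hence $S/T\ge\Omega(\kappa^3q)-O(1)$. For $q$ a sufficiently large polynomial in $|z|$, this exceeds $n^{1-\varepsilon}=(q(m+1))^{1-\varepsilon}$.

**The final claim.** Suppose that an algorithm as in the last sentence of the theorem exists. Then the complement of any NEXP language is in MA. Merlin sends a history, and Arthur estimates the algorithm's success probability on it, counting an overlong state as a failure. This probability is always at least $3/4$ in the first case, and is below $2/3$ for some history in the second.

So $\mathrm{coNEXP}\subseteq\mathrm{MA}\subseteq\mathrm{EXP}$, which gives $\mathrm{NEXP}=\mathrm{MA}$. By Impagliazzo et al. (2002), this equality is equivalent to $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. ∎

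### C.2 Proof of Proposition 1

A parameter is either $\bot$ or a pair $(C,w)$, where $C$ is a circuit with an $n$-bit description and $w$ is an input to it. There are two kinds of task.

- A *hint* $(C,w)$ is admissible if $C(w)=1$. It excludes exactly the parameters $(C,w')$ with $C(w')=0$.
- A *query* $C$ is satisfied exactly by the parameters with first entry $C$.

For joint training, output $\bot$ if there has been no query. Two different queries are infeasible. Otherwise, answer the query with a hinted input if there is one, and arbitrarily if there is none. An unbounded algorithm needs to remember only the first query, since it can search for a satisfying input itself.

Now take a weakly optimal algorithm with memory $S$ after $T$ tasks. Let $A$ be any nonempty set of satisfiable circuits, with one fixed hint for each. Among the $|A|^T$ sequences of these hints, at least a $2^{-(S+1)}$ fraction reach one state. The circuits occurring in those sequences make up at least a $2^{-(S+1)/T}$ fraction of $A$. From that state, the algorithm must answer the query for each of them with a satisfying input.

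Start with the set of all satisfiable circuits, remove those handled by this state, and repeat. After $O(n2^{(S+1)/T})$ rounds, none remain. Hard-wire the resulting states, run the algorithm from each of them, and check the answers. If $T$ and the running time are polynomial and $S=O(T\log n)$, this is a polynomial-size circuit for circuit satisfiability. ∎
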